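# The Price of Curvature without the Logarithm Map: Monotone Fields versus Convex–Concave Min-Max Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive Riemannian methods can run without knowing the curvature, but their guarantees usually still contain a curvature constant $\zeta$. We ask whether this is avoidable for *shooting methods*, which access the manifold through the exponential map and transport along their own steps, but have no logarithm map.

For monotone vector fields it is not. Let the field be $L$-Lipschitz, with a zero within distance $R$ of the start. In the worst case over five-dimensional Hadamard manifolds, every randomized shooting method needs $\Omega(\zeta/\log\zeta)$ calls to reach residual $LR/10$. This is tight up to the logarithm, whereas a constant number of calls suffices with the logarithm map.

Smooth unconstrained min-max problems behave differently. An adaptive method whose only geometric operation is the exponential map solves strongly convex–concave problems of condition number $\kappa$ in $O(\kappa\log(3\kappa)\log(1/\epsilon))$ steps, on arbitrary complete manifolds. For convex–concave problems on Hadamard manifolds, a fixed-step version has last-iterate residual $O(LR\log^2T/\sqrt T)$. Neither bound depends on curvature.

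## 1 Introduction

Shi, Xiao and Jiang [1] introduced AdaRHD, a method for Riemannian bilevel and min-max problems that is not told the smoothness, strong convexity or curvature constants. It moves by exponential maps or retractions and never calls the logarithm map. Curvature nevertheless returns in its analysis: the inner-loop bounds grow with the constant

$$\zeta(\tau,R)=\frac{\sqrt{|\tau|}\,R}{\tanh(\sqrt{|\tau|}\,R)},$$

where $\tau<0$ bounds the sectional curvature from below and $R$ bounds the distance to a solution. Can a method built from these operations have a *cost* that is independent of curvature?

For a strongly convex lower-level minimization it can, because gradient descent may be analyzed through function values alone. The question is more delicate when the variables interact. We therefore study the equilibrium problem

$$\text{find } z\in\mathcal M \text{ with } \|V(z)\|\le\epsilon, \tag{1}$$

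where $V$ is a monotone vector field. The principal example is the convex–concave min-max problem

$$\min_{x\in\mathcal M_x}\max_{y\in\mathcal M_y}f(x,y),\qquad V=(\mathcal G_xf,-\mathcal G_yf), \tag{2}$$

where $\mathcal G$ is the Riemannian gradient. In Euclidean space, extragradient methods treat (1) and (2) in the same way. We show that on manifolds the two problems have different complexities. Three difficulties arise.

(i) One exponential map integrates a differential equation along an arbitrarily long path. A lower bound must limit what that whole path reveals.

(ii) A Lipschitz field restricts the geometry around it. A hard instance must combine large $\zeta$ with a residual of order $LR$.

(iii) Extragradient analyses compare two geodesics that leave one point in nearby directions. Without curvature bounds, neither their separation nor the resulting holonomy is controlled by the initial angle.

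### 1.1 Related works

Table 1 lists the closest guarantees.

**Table 1.** Calls needed for Problem (1), with $\kappa=L/\mu$. Factors $\log(1/\epsilon)$ are omitted when $\mu>0$. Curvature-dependent bounds are specialized to Hadamard manifolds. A dash means that no residual bound is quoted.

| Method | Problem | Geometric operations | $\mu>0$ | $\mu=0$ |
|---|---|---|---|---|
| Gradient descent [5] | monotone games | Exp | $O(\kappa^2)$ | – |
| RCEG [2, 3] | monotone | Exp, transport | $O(\sqrt\zeta\,\kappa)$ | $O(\zeta L^2R^2/\epsilon^2)$ |
| REG [4] | monotone | Exp, transport | – | $O(\zeta^2L^2R^2/\epsilon^2)$ |
| RIODA, explicit steps [7] | min-max | Exp, Log | $\tilde O(\zeta^2\kappa)$ | – |
| RIODA, composite steps [7] | min-max | auxiliary minimization | $\tilde O(\kappa)$ | – |
| **Theorem 3.1** | monotone | Exp, transport | – | $\Omega(\zeta/\log\zeta)$ at $\epsilon=LR/10$ |
| **Theorems 4.1, 4.2** | min-max | Exp | $O(\kappa\log 3\kappa)$ | $\tilde O(L^2R^2/\epsilon^2)$, Hadamard |

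**Upper bounds.** The corrected extragradient method RCEG is due to Zhang, Zhang and Sra [2], with further analysis in [3, 4, 6]. Cai et al. [5] obtained a curvature-independent linear rate by tracking the residual. They asked whether the dependence on $\kappa$ can be linear, and whether merely monotone games admit a curvature-independent last-iterate rate. Roux, Martínez-Rubio and Pokutta [7] removed polynomial curvature factors from the gradient complexity of (2) on Hadamard manifolds. Each of their composite steps solves an auxiliary problem, which they note may be hard. Adaptive methods for nonconvex–strongly concave problems, a regime not treated here, appear in [1, 8].

**Lower bounds.** Negative curvature obstructs geodesically convex minimization [9, 10, 11, 12]. Those results hide the objective on a known manifold and make all geometric operations free. Ours distinguishes between the operations. The idea of concealing a faraway solution by small, convexity-preserving cutoffs in hyperbolic space comes from Criscitiello and Boumal [10]. We combine it with the warped products of Bishop and O'Neill [13].

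**Look-ahead steps.** Our algorithm descends from the extragradient method [14], its versions for equilibrium bifunctions [15], and gradient play against a predicted opponent [16]. The residual identity in its analysis is the one used for Euclidean last-iterate rates [17]. What we add is a rule for choosing between two steps, and geometric estimates that need no curvature bound.

### 1.2 Contributions

(i) We prove that shooting methods need $\Omega(\zeta/\log\zeta)$ calls for monotone fields at fixed relative accuracy. The curvature dependence of RCEG is therefore optimal in this class, up to a logarithm. With the logarithm map, the same problems take $O(1)$ calls.

(ii) For strongly convex–concave problems on any complete manifold, we give an adaptive method within a factor $O(\log 3\kappa)$ of the Euclidean lower bound [18]. It uses neither logarithms nor transport. Up to that factor, this answers the first question of [5] for two-player zero-sum games.

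(iii) We answer the second question of [5] for two-player zero-sum games on Hadamard manifolds, again with exponential maps only. Together with (i), this separates min-max problems from monotone fields.

(iv) In the strongly convex–concave case with tuned step sizes, a retraction adds only a term independent of $\epsilon$.

## 2 Preliminaries

Manifolds are smooth, connected, complete and finite-dimensional. We write $d$ for the distance, $B(z,r)$ for the closed ball, and $\mathcal H$ for the Riemannian Hessian. Vectors along a specified geodesic are identified by parallel transport.

A field $V$ is *monotone* if $\langle V(c(t)),\dot c(t)\rangle$ is nondecreasing along every geodesic $c$. It is *$L$-Lipschitz* if it changes by at most $L\ell$ along every geodesic of length $\ell$. A *Killing field* has a skew-symmetric covariant derivative, so it is monotone.

A *Hadamard manifold* is simply connected and nonpositively curved. On such a manifold, $\mathrm{Log}_a=\mathrm{Exp}_a^{-1}$ is globally defined, the distance between two geodesics is convex, and

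$$d(b,c)^2\ \ge\ d(a,b)^2+d(a,c)^2-2\langle \mathrm{Log}_ab,\mathrm{Log}_ac\rangle. \tag{3}$$

If the curvature is also at least $\tau$, then by [19],

$$d(b,c)^2\ \le\ \zeta(\tau,d(a,c))\,d(a,b)^2+d(a,c)^2-2\langle \mathrm{Log}_ab,\mathrm{Log}_ac\rangle. \tag{4}$$

If $V$ is monotone and $V(z^*)=0$, then $\langle V(z),\mathrm{Log}_zz^*\rangle\le0$ for all $z$.

## 3 The complexity of shooting methods for monotone fields

### 3.1 Definitions and assumptions

**Definition 3.1 (Shooting method).** The method starts at $z_0$ with an orthonormal frame. In each *call* it chooses $z_0$ or a point on a previously traced segment, together with a tangent vector $v$ expressed in the frame held there.

The oracle traces $t\mapsto\mathrm{Exp}(tv)$ for $0\le t\le1$ and transports the frame along this segment. At every point of the segment it reports, in that frame, the field $V$, the curvature tensor, and all their covariant derivatives.

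The method may randomize and compute without limit. It has no other access to the instance, and it outputs a traced point.

This class contains gradient descent, the iterations of REG and RCEG, momentum transported along the steps, Newton steps, and exact line searches. It excludes logarithms and direct transport between points that share no traced segment. In particular, it excludes geodesic averaging of arbitrary iterates.

**Assumption 3.1.** $\mathcal M$ is a Hadamard manifold with curvature at least $\tau$. The field $V$ is smooth, monotone and $L$-Lipschitz, and has a zero $z^*$ with $d(z_0,z^*)\le R$. We write $\zeta=\zeta(\tau,R)$.

### 3.2 Complexity results

**Theorem 3.1.** *There are absolute constants $c,\zeta_0>0$ with the following property. Given $L,R,\tau$ with $\zeta\ge\zeta_0$, there are an integer $n\ge c\,\zeta/\log\zeta$ and a distribution over five-dimensional instances satisfying Assumption 3.1, in which $V$ is a Killing field. For every shooting method, even one that knows this distribution, with probability at least $1-1/n$,*

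$$\|V(z)\|>LR/10\quad\text{at every point traced in the first } n \text{ calls.}$$

The hard manifold is obtained by rotating a hyperbolic half-space about its boundary, and $V$ generates the rotation. The axis is hidden behind $n$ nested regions. Centrifugal force pushes geodesics away from the axis. As a result, a geodesic that enters one region learns where the next one is, but is very unlikely to enter it.

The matching upper bound is essentially known [2, 4, 6]. We include its short proof.

**Proposition 3.1.** *Under Assumption 3.1, RCEG with step size $1/(2L\sqrt\zeta)$ is a shooting method with two calls per iteration, and*

$$\min_{t<T}\|V(z_t)\|^2\le 8\zeta L^2R^2/T.$$

An anchored iteration in the style of Halpern [20] shows that the obstruction is the missing logarithm. We do not optimize its dependence on $\epsilon$.

**Proposition 3.2.** *Let Assumption 3.1 hold, with or without the lower curvature bound, and let $0<\epsilon\le LR$. Put $\sigma=\epsilon/(6R)$, $\eta=\sigma/(2L^2)$ and $\alpha=\eta\sigma$. The iteration*

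$$y_t=\mathrm{Exp}_{z_t}(\alpha\,\mathrm{Log}_{z_t}z_0),\qquad z_{t+1}=\mathrm{Exp}_{y_t}(-\eta V(y_t))$$

*satisfies $\|V(z_t)\|\le\epsilon$ for all $t\ge144(LR/\epsilon)^2\log(2LR/\epsilon)$.*

**Corollary 3.1.** *Consider reaching residual $LR/10$ with probability $2/3$ under Assumption 3.1, for large $\zeta$. The worst-case cost of the best shooting method is $\Omega(\zeta/\log\zeta)$ and $O(\zeta)$. With the logarithm map it is $O(1)$. In particular, no shooting method has a curvature-independent convergence rate for this class.*

## 4 A curvature-free method for min-max problems

### 4.1 Definitions and assumptions

The structure we use is a function of two points.

**Assumption 4.1.** On an open set $\mathcal U\subseteq\mathcal M$ there is a function $\phi:\mathcal U\times\mathcal U\to\mathbb R$ that is $C^2$ in its second argument. Let $G(z,z')\in T_{z'}\mathcal M$ be the gradient of $\phi(z,\cdot)$ at $z'$. Then $V(z)=G(z,z)$, and for some $L>0$ and $0\le\mu\le L$:

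(a) $\phi(z,z)=0$ and $\phi(z,z')+\phi(z',z)\le0$;

(b) $\mathcal H\phi(z,\cdot)\succeq\mu\,\mathrm{Id}$;

(c) $\mathcal H\phi(z,\cdot)\preceq L\,\mathrm{Id}$ and $\|G(z_1,z')-G(z_2,z')\|\le L\,d(z_1,z_2)$.

For Problem (2), take

$$\phi(z,z')=f(x',y)-f(x,y'),\qquad G(z,z')=\big(\mathcal G_xf(x',y),\,-\mathcal G_yf(x,y')\big).$$

Assumption 4.1 then holds on $\mathcal U_x\times\mathcal U_y$ if $f$ is $C^2$, $\mu$-convex–concave and has $L$-Lipschitz partial gradients there. Local assumptions matter, since smoothness and strong convexity cannot both hold globally on spheres or hyperbolic spaces.

In Euclidean space every monotone Lipschitz field satisfies Assumption 4.1 with $\mu=0$, through $\phi(z,z')=\langle V(z),z'-z\rangle$. On a manifold the analogous function need not be convex, which leaves room for a separation.

### 4.2 The guarded look-ahead algorithm

> **Algorithm 1.** One step from $z$, with step size $\eta$ and threshold $\gamma$.
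> 1. Set $V=V(z)$, $z^1=\mathrm{Exp}_z(-\eta V)$ and $A=G(z^1,z)$.
> 2. If $\|V(z^1)\|^2\le\|V\|^2-\|A-V\|^2/\gamma$, set $w=V$. Otherwise set $w=A$.
> 3. Return $z^+=\mathrm{Exp}_z(-\eta w)$.

For (2), the vector $A$ holds each player's gradient at its *current* position against the opponent's *predicted* position. It already lies in $T_z\mathcal M$, so nothing is transported. With a fixed step size, Algorithm 1 applied to (2) is a shooting method on $\mathcal M_x\times\mathcal M_y$.

The *adaptive version* takes $\gamma=1/100$ and any $\eta_{-1}>0$. At iteration $t$ it tries $\eta=2\eta_{t-1},\eta_{t-1},\eta_{t-1}/2,\dots$ and accepts the first step for which

$$\|A-V\|\le\tfrac12\|V\|,\qquad \|V\|^2-\|V(z^+)\|^2\ \ge\ \frac{\phi(z,z^+)+\eta\langle V,w\rangle}{2\eta}. \tag{5}$$

### 4.3 Convergence results

Fix $z$ and $\eta$, and write $V=V(z)$ and $s=\eta L$. For $w\in T_z\mathcal M$, let $z_w=\mathrm{Exp}_z(-\eta w)$. Let $W(w)$ be $V(z_w)$ transported back along this geodesic, and put

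$$A(w)=G(z_w,z),\qquad D(w)=\langle V-W(w),w\rangle .$$

The next lemma replaces comparison geometry. It bounds the geometric errors by the *dissipation* $D$, the same quantity that decreases the residual.

**Lemma 4.1.** *Let Assumption 4.1 hold with $B(z,2\eta\varrho)\subset\mathcal U$. For $\|w\|,\|w'\|\le\varrho$ and $0<\theta<1$,*

$$D(w)\ge\mu\eta\|w\|^2, \tag{6}$$

$$\|W(w)-A(w)\|\le\sqrt{s\log(1/\theta)\,D(w)}+\theta s\|w\|, \tag{7}$$

$$\|A(w)-A(w')\|\le s\Big(\|w-V\|+\|w'-V\|+\sqrt{sD(w)}+\sqrt{sD(w')}\Big). \tag{8}$$

Write $g_t=\|V(z_t)\|$. When $\mu>0$, put $\kappa=L/\mu$ and $\bar\eta=1/(100L\log 3\kappa)$.

**Theorem 4.1.** *Let $\mathcal M$ be any complete manifold. Suppose Assumption 4.1 holds with $\mu>0$ and $B(z_0,3g_0/\mu)\subset\mathcal U$.*

*(i) Algorithm 1 with $\eta=\bar\eta$ and $\gamma=1/100$ satisfies*

$$g_t^2\le\Big(1-\frac1{300\,\kappa\log3\kappa}\Big)^tg_0^2 .$$

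*(ii) Suppose also that $\phi$ is defined, and satisfies (a) and (b), on all of $\mathcal M$. For $0<\epsilon<g_0$, the adaptive version reaches $g_t\le\epsilon$ after*

$$O\big(1+\kappa\log(3\kappa)\log(g_0/\epsilon)+|\log(\eta_{-1}/\bar\eta)|\big)$$

*evaluations of $\phi$, $G$ and $\mathrm{Exp}$. The implied constant is absolute.*

**Theorem 4.2.** *Let $\mathcal M$ be a Hadamard manifold, with no lower curvature bound. Suppose $V(z^*)=0$ and $d(z_0,z^*)\le R$, and let Assumption 4.1 hold with $\mu=0$ and $B(z^*,2R)\subset\mathcal U$. For $T\ge3$, Algorithm 1 with $\gamma=1/(200\log T)$ and $\eta=1/(200L\log^2T)$ satisfies*

$$\|V(z_T)\|\le\frac{400\,LR\log^2T}{\sqrt T}.$$

### 4.4 Extension to retractions

The following condition corresponds to the second-order error bound assumed for retractions in [1].

**Assumption 4.2.** There is $c_R>0$ such that, for all $z\in\mathcal U$ and $v\in T_z\mathcal M$, we have $\mathrm{Retr}_z(v)=\mathrm{Exp}_z(\tilde v)$ for some $\tilde v$ with $\|\tilde v-v\|\le c_R\|v\|^2$.

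**Theorem 4.3.** *Let the hypotheses of Theorem 4.1(i) and Assumption 4.2 hold. Run Algorithm 1 with $\mathrm{Retr}$ in place of $\mathrm{Exp}$, with $\gamma=1/100$ and $\eta_t=\min\{\bar\eta,\ \mu/(144c_R^2g_t^2)\}$. For $0<\epsilon<g_0$, it reaches $g_t\le\epsilon$ within*

$$\big\lceil600\,\kappa\log(3\kappa)\log(g_0/\epsilon)\big\rceil+432\,c_R^2g_0^2/\mu^2$$

*iterations.*

## 5 Conclusion

The cost of curvature depends on both the problem and the available geometric operations. Without logarithms, monotone fields on Hadamard manifolds cost $\tilde\Theta(\zeta)$ calls at fixed relative accuracy. Either the logarithm map or a convex–concave structure removes this cost.

The lower bound concerns methods that access the manifold through an oracle. It does not apply to a single, explicitly known manifold, and its tightness is claimed only in $\zeta$, not jointly in $\zeta$ and $\epsilon$. We leave open (1) whether the factor $\log3\kappa$ in Theorem 4.1 is needed; (2) whether shooting methods attain a curvature-free $O(1/T)$ residual for (2); and (3) on which side of the separation general-sum monotone games lie.

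# Appendix

## A Proofs for Section 3

In A.1–A.3, $n$ is sufficiently large, and $C,c>0$ are absolute constants that may change between occurrences.

### A.1 A convex function with a hidden zero set

Let $\mathbb H=\{X=(x,h):x\in\mathbb R^3,\ h>0\}$ carry the hyperbolic metric $|dX|^2/h^2$. The symbols $|\cdot|$, $\partial$ and the dot product are Euclidean, and $e_h$ is the vertical unit vector. Set

$$\delta=n^{-2},\qquad\rho_k=\delta^{2k},\qquad\Lambda=\log(1/\rho_n)=4n\log n,\qquad r=\rho_n^2=e^{-2\Lambda}.$$

Draw $\xi_1,\dots,\xi_n$ independently and uniformly from the unit sphere of $\mathbb R^3\times\{0\}$. Define

$$p_0=0,\quad p_{k+1}=p_k+\delta\rho_k\xi_{k+1},\quad Q_k=|X-p_k|^2,\quad B_k=\{X\in\mathbb H:Q_k\le\rho_k^2\}.$$

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1/4]$ and $0$ on $[1/2,\infty)$. Put

$$E_k=\chi(Q_k/\rho_k^2)\,(Q_{k+1}-Q_k),\qquad Q=Q_0+\sum_{k<n}E_k .$$

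For $k<n$, call $S_k=\{\rho_k^2/4\le Q_k\le\rho_k^2/2\}$ a *shell*. Since $B_{k+1}\subset\{Q_k<\rho_k^2/4\}$, we have:

- $Q=Q_k+E_k$ near $B_k\setminus\operatorname{int}B_{k+1}$, and $Q=Q_n$ near $B_n$;
- off the shells, $Q$ locally equals one of the $Q_j$;
- near $\mathbb H\setminus\operatorname{int}B_k$, the function $Q$ depends only on $\xi_1,\dots,\xi_k$.

The difference $Q_{k+1}-Q_k=\delta^2\rho_k^2-2\delta\rho_k\,\xi_{k+1}\cdot(X-p_k)$ is affine and independent of $h$. Hence

$$|E_k|\le C\delta\rho_k^2,\quad|\partial E_k|\le C\delta\rho_k,\quad|\partial^2E_k|\le C\delta,\quad|\partial_hE_k|\le C\delta h. \tag{9}$$

For $0\le k\le n$ we also have

$$|Q-Q_k|\le C\delta Q_k,\qquad|\partial Q-\partial Q_k|\le C\delta\sqrt{Q_k}\qquad\text{outside }\operatorname{int}B_k. \tag{10}$$

Indeed, for such an $X$ there is $j\le k$ with $|X-p_j|\ge\rho_j/2$ such that either $Q=Q_j$ near $X$, or $X\in S_j$. Then $|p_k-p_j|\le2\delta\rho_j\le4\delta|X-p_j|$, and (10) follows from (9).

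Let $\mathcal N=\{Q_n\ge r^2\}$. This is a hyperbolic half-space, bounded by the totally geodesic hemisphere $\Sigma=\{Q_n=r^2\}$. On $\mathcal N$ define

$$P=\frac{Q-r^2}{2r},\qquad\psi=\frac Ph,\qquad b=\operatorname{arsinh}\psi,\qquad u=F(b),\qquad F(b)=2b-\Lambda\tanh(b/\Lambda).$$

On $B_n\cap\mathcal N$, the function $b$ is the hyperbolic distance to $\Sigma$. Outside $\operatorname{int}B_n$, (10) and $h\le\sqrt{Q_n}$ give $\psi\ge\rho_n/(8r)=e^\Lambda/8$. Therefore

$$b\ge\Lambda-2\qquad\text{outside }\operatorname{int}B_n. \tag{11}$$

The function $F$ is odd and $F'(0)=1$. For $b\ge0$,

$$F(b)\ge b,\qquad 1\le F'(b)\le2,\qquad F''(b)=\tfrac2\Lambda\tanh(b/\Lambda)\operatorname{sech}^2(b/\Lambda).$$

**Lemma A.1.** *On $\mathcal N$, we have $0\preceq\mathcal Hu\preceq2u\,\mathrm{Id}$ and $\|\mathcal Gu\|\le3$.*

*Proof.* In the orthonormal frame $h\partial_i$, the conformal change formulas give

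$$\mathcal H\psi=h\,\partial^2P-(\partial_hP)\,\mathrm{Id}+\psi\,\mathrm{Id},\qquad\|\mathcal G\psi\|^2=|\partial P|^2-2P\,\partial_hP/h+\psi^2 .$$

Where $Q=Q_j$, these reduce to $\mathcal H\psi=\psi\,\mathrm{Id}$ and $\|\mathcal G\psi\|^2=1+\psi^2$. On $S_k$, by (9), the errors in these two identities are at most $C\delta h/r$ and $C\delta\rho_k^2/r^2$. Also $\psi$ is comparable to $\rho_k^2/(rh)$ on $S_k$. Thus

$$\mathcal H\psi=\psi(\mathrm{Id}+\mathcal E),\qquad\|\mathcal E\|\le\omega,\qquad\big|\|\mathcal Gb\|^2-1\big|\le\omega,$$

where $\omega=0$ off the shells and $\omega=C\delta h^2/\rho_k^2\le C\delta$ on $S_k$. In particular $\|\mathcal Gu\|\le3$.

The chain rule gives

$$\mathcal Hu=F''\,\mathcal Gb\otimes\mathcal Gb+F'\tanh b\,\big(\mathrm{Id}-\mathcal Gb\otimes\mathcal Gb+\mathcal E\big).$$

So $\mathcal Hu$ is within $5\omega$ of a symmetric operator whose eigenvalues are $F''$ and $F'\tanh b$. Both lie in $[0,2b]\subset[0,2u]$, which settles the claim off the shells.

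On $S_k$ we have $h/\rho_k\le1$, and also $h/\rho_k\le C/(r\psi)\le Ce^{2\Lambda-b}$. Hence

$$\omega\le C\delta\min\{1,e^{-2(b-2\Lambda)}\}\le C\delta e^{-2b/\Lambda}.$$

By (11), on the shells $F''\ge c\,e^{-2b/\Lambda}/\Lambda$ and $F'\tanh b\ge1/2\ge F''$. Since $\delta\Lambda\to0$, we get $5\omega\le F''$ for large $n$. Thus $\mathcal Hu\succeq0$. Finally $\|\mathcal Hu\|\le3\le2u$ on the shells. ∎

### A.2 The manifold and the field

We use the standard formulas [13] for a warped metric $g_{\mathbb H}+u^2d\vartheta^2$. Let $\Theta=\partial_\vartheta/u$, and let $Y,Z$ be orthonormal vectors tangent to the base.

- The plane spanned by $Y$ and $\cos\alpha\,Z+\sin\alpha\,\Theta$ has curvature $-\cos^2\alpha-\sin^2\alpha\,\mathcal Hu(Y,Y)/u$. Every plane has this form.
- $\nabla_Y\partial_\vartheta=\langle\mathcal Gu,Y\rangle\Theta$ and $\nabla_\Theta\partial_\vartheta=-\mathcal Gu$.
- The base component of a geodesic satisfies $\nabla_{\dot X}\dot X=u\dot\vartheta^2\,\mathcal Gu$.

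Let $\mathcal M$ be $\mathcal N\times(\mathbb R/2\pi\mathbb Z)$ with this metric, and with each circle over $\Sigma$ collapsed to a point. In Fermi coordinates near $\Sigma$, the metric is

$$\cosh^2b\;g_\Sigma+db^2+F(b)^2d\vartheta^2 .$$

It extends smoothly across $b=0$, because $\cosh$ is even, $F$ is odd and $F'(0)=1$. Thus $\mathcal M\cong\Sigma\times\mathbb R^2\cong\mathbb R^5$.

The projection onto $\mathcal N$ is proper and $1$-Lipschitz, so $\mathcal M$ is complete. By Lemma A.1, and by continuity on the axis $\Sigma$, its curvature lies in $[-2,0]$. So $\mathcal M$ is a Hadamard manifold.

Let $V=\partial_\vartheta$. This is a smooth Killing field with $\|V\|=u$ and $\|\nabla V\|=\|\mathcal Gu\|\le3$. It vanishes on the axis.

Start at $X_0=(0,0,0,2)\notin B_0$ and $\vartheta=0$, with a frame independent of the $\xi_k$. The distance to the axis is at most $\operatorname{arsinh}(2/r)\le3\Lambda$. By (11),

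$$\|V\|>0.9\,\Lambda\quad\text{whenever }X\notin B_n. \tag{12}$$

### A.3 Proof of Theorem 3.1

**Lemma A.2 (Repulsion).** *Let $k<n$. Suppose the base component of a geodesic starts outside $B_k$ and first meets $B_k$ at time $t_0$. Let $\nu\in\mathbb R^3\times\{0\}$ be a unit vector orthogonal to $X(t_0)-p_k$ and to $\dot X(t_0)$. If the geodesic later meets $B_{k+1}$, then $|\xi_{k+1}\cdot\nu|\le\delta$.*

Such a $\nu$ exists, since two linear conditions are imposed in three dimensions.

*Proof.* Let $t_1$ be the first time in $B_{k+1}$. Up to time $t_1$ the geodesic is off the axis, and its base equation reads

$$\ddot X=\frac{2\dot h}h\dot X-\frac{|\dot X|^2}he_h+\lambda\,(h\,\partial P-Pe_h),\qquad\lambda=\frac{u\dot\vartheta^2F'(b)}{\cosh b}\ge0. \tag{13}$$

*Step 1: the curve stays in $B_k$ on $[t_0,t_1]$.* Put $\ell=Q_k(X)/2$. Since $(X-p_k)\cdot e_h=h$, equation (13) gives

$$\frac d{dt}\frac{\dot\ell}{h^2}=\frac\lambda{2rh}\big((X-p_k)\cdot\partial Q-Q+r^2\big).$$

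Outside $\operatorname{int}B_k$, the bracket is at least $(1-C\delta)Q_k>0$ by (10). At the start of an excursion outside $B_k$ we have $\dot\ell\ge0$. Hence $\dot\ell\ge0$ throughout the excursion, and the curve cannot return to $B_k$. As $X(t_1)\in B_k$, no excursion begins before $t_1$.

*Step 2: the curve stays on one side of a hyperplane.* Choose the sign of $\nu$ so that $\sigma:=(p_{k+1}-p_k)\cdot\nu\ge0$, and put $m=(X-p_k)\cdot\nu$. On $B_k\setminus\operatorname{int}B_{k+1}$,

$$\nu\cdot\partial Q=\Big(2+2\chi'(Q_k/\rho_k^2)\,\frac{Q_{k+1}-Q_k}{\rho_k^2}\Big)m-2\chi(Q_k/\rho_k^2)\,\sigma .$$

The coefficient of $m$ is $2+O(\delta)>0$. With $v=\dot m/h^2$, equation (13) therefore yields

$$\dot m=h^2v,\qquad\dot v=a_1(t)\,m-a_2(t),\qquad m(t_0)=v(t_0)=0,$$

where $a_1,a_2\ge0$ are continuous. Every Picard iterate of this linear system, started from zero, is nonpositive in both components. So $m\le0$ on $[t_0,t_1]$. Consequently

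$$\delta^2\rho_k=\rho_{k+1}\ge|X(t_1)-p_{k+1}|\ge\sigma-m(t_1)\ge\delta\rho_k|\xi_{k+1}\cdot\nu| . \qquad ∎$$

Now fix the method's random seed. Let $\mathcal A_k$ be the event that, for every $i\le k$, the $i$-th segment avoids $B_i$.

On $\mathcal A_k$, all points traced so far lie outside $B_k$. Near the complement of $\operatorname{int}B_k$, the metric and the field depend only on $\xi_1,\dots,\xi_k$. These variables therefore determine whether $\mathcal A_k$ occurs. On $\mathcal A_k$ they also determine the first $k$ reports, the next call, and the next segment up to its first contact with $B_k$.

Hence $\nu$ in Lemma A.2 can be chosen as a measurable function of $\xi_1,\dots,\xi_k$. Conditionally on these, $\xi_{k+1}\cdot\nu$ is uniform on $[-1,1]$. Thus $\Pr(\mathcal A_k\setminus\mathcal A_{k+1})\le\delta$, and

$$\Pr(\mathcal A_n)\ge1-n\delta=1-1/n .$$

On $\mathcal A_n$, the bound (12) holds at every traced point. Averaging over the seed preserves the probability bound.

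It remains to rescale. Let $n$ be the largest integer with $3\sqrt2\,\Lambda\le\sqrt{|\tau|}\,R$. Since $\zeta\le1+\sqrt{|\tau|}\,R$, we have $n\ge c\,\zeta/\log\zeta$. Multiply all lengths by $R/(3\Lambda)$ and the field by $L/3$. The curvature is then at least $\tau$, the field is $L$-Lipschitz, and a zero lies within distance $R$. The bound (12) becomes $\|V\|>LR/10$. ∎

### A.4 Proof of Proposition 3.1

RCEG sets $z'=\mathrm{Exp}_z(-\eta V(z))$ and $z^+=\mathrm{Exp}_{z'}(\eta(V-W))$. Here $W=V(z')$, and $V$ is $V(z)$ transported along the first segment. So $\mathrm{Log}_{z'}z=\eta V$ is available without a logarithm call.

Suppose $d(z,z^*)\le R$. Then $d(z',z^*)\le2R$, and $\zeta(\tau,2R)\le2\zeta$. Apply (3) to $z$ and (4) to $z^+$, both with vertex $z'$:

$$d(z^+,z^*)^2\le d(z,z^*)^2-\eta^2\|V\|^2+2\eta\langle W,\mathrm{Log}_{z'}z^*\rangle+2\zeta\eta^2\|W-V\|^2 .$$

The inner product is nonpositive, and $\|W-V\|\le\eta L\|V\|$. So the squared distance falls by at least $\eta^2\|V\|^2/2$. Induction and summation finish the proof. ∎

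### A.5 Proof of Proposition 3.2

By monotonicity, the field $z\mapsto V(z)-\sigma\,\mathrm{Log}_zz_0$ points outward on large spheres about $z_0$. It therefore has a zero $\bar z$. Inequality (3) with vertex $\bar z$ gives $d(\bar z,z_0)\le R$, so $\|V(\bar z)\|\le\sigma R$.

Put $\bar y=\mathrm{Exp}_{\bar z}(\alpha\,\mathrm{Log}_{\bar z}z_0)$, so that $\mathrm{Log}_{\bar z}\bar y=\eta V(\bar z)$. The iterates satisfy the same relation approximately:

$$e_t:=\|\mathrm{Log}_{z_{t+1}}y_t-\eta V(z_{t+1})\|\le\eta^2L\|V(y_t)\|.$$

Let $d_t=d(z_t,\bar z)$. The distance between the geodesics from $z_{t+1}$ to $y_t$ and from $\bar z$ to $\bar y$, both parametrized on $[0,1]$, is convex. By first variation and monotonicity, its initial derivative is at least $-e_t$. Using convexity once more,

$$d_{t+1}\le d(y_t,\bar y)+e_t\le(1-\alpha)d_t+e_t .$$

Moreover, $\|V(y_t)\|\le\sigma R+L(d_t+\alpha R)\le2\sigma R+Ld_t$. Since $\eta^2L^2=\alpha/2$, we obtain

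$$d_{t+1}\le(1-\alpha/2)d_t+\alpha\sigma R/L .$$

Hence $d_t\le Re^{-\alpha t/2}+2\sigma R/L$, and $\|V(z_t)\|\le3\sigma R+LRe^{-\alpha t/2}$. Substituting $\sigma$ and $\alpha$ proves the claim. ∎

## B Proofs for Section 4

### B.1 Proof of Lemma 4.1

Put $\xi=\eta w$ and $c(t)=\mathrm{Exp}_z(-t\xi)$. Let $H_0(t)$ and $H_1(t)$ be the Hessians of $\phi(z,\cdot)$ and $\phi(z_w,\cdot)$ at $c(t)$. Taylor's formula from the two ends of $c$ gives

$$\phi(z,z_w)=-\langle V,\xi\rangle+I_0,\qquad I_0=\int_0^1(1-t)\langle H_0\xi,\xi\rangle\,dt,$$

$$\phi(z_w,z)=\langle W(w),\xi\rangle+I_1,\qquad I_1=\int_0^1t\,\langle H_1\xi,\xi\rangle\,dt .$$

Assumption 4.1(a) and (b) now imply

$$I_0+I_1\le\eta D(w),\qquad I_0,I_1\ge\tfrac12\mu\|\xi\|^2 . \tag{14}$$

This proves (6).

For (7), write $A(w)-W(w)=\int_0^1H_1\xi\,dt$. The part over $[0,\theta]$ has norm at most $\theta L\|\xi\|$. Since $0\preceq H_i\preceq L\,\mathrm{Id}$, we have $\|H_i\xi\|^2\le L\langle H_i\xi,\xi\rangle$. By Cauchy–Schwarz, the remaining part has norm at most

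$$\Big(\int_\theta^1\frac{dt}t\Big)^{1/2}(LI_1)^{1/2}\le\sqrt{s\log(1/\theta)D(w)} .$$

For (8), let $U=G(z,\cdot)$. This is the gradient of a convex function, so it is monotone. The geodesic $c$ is an approximate integral curve of $-\eta U$:

$$\int_0^1\|\dot c+\eta U(c)\|\,dt\le\eta\|w-V\|+\eta\int_0^1(1-t)\|H_0\xi\|\,dt\le\eta\Big(\|w-V\|+\sqrt{sD(w)}\Big). \tag{15}$$

The same estimate holds for the geodesic $\tilde c$ associated with $w'$.

Join $c(t)$ to $\tilde c(t)$ by a minimizing geodesic, which lies in $B(z,2\eta\varrho)$. By the first variation of its length and the monotonicity of $U$, the upper right derivative of $d(c(t),\tilde c(t))$ is at most

$$\|\dot c+\eta U(c)\|+\|\dot{\tilde c}+\eta U(\tilde c)\|.$$

When the two points coincide, the same bound follows from the triangle inequality. Integrate, apply (15), and use $\|A(w)-A(w')\|\le L\,d(z_w,z_{w'})$. ∎

We record two consequences for any geodesic of length $\ell$ from $z$ to $z'$ within $\mathcal U$. By (c), $V$ changes by at most $2L\ell$ along it. By (14), which uses only (a) and (b), $V$ is monotone and

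$$\mu\ell\le\|V(z)\|+\|V(z')\|. \tag{16}$$

### B.2 Improvement in one step

We allow errors in the directions, so that retractions are covered as well.

**Lemma B.1.** *Let $g=\|V(z)\|$, and let Assumption 4.1 hold with $B(z,4\eta g)\subset\mathcal U$. Suppose*

$$0<\theta\le\tfrac13,\qquad s\log(1/\theta)\le\gamma\le\tfrac1{100},\qquad2\theta sg\le\beta\le\tfrac g{10}.$$

*In Algorithm 1, let the two candidate points be $z_{w_1}$ and $z_{w_2}$, where $\|w_1-V\|\le\beta$, $A=A(w_1)$ and $\|w_2-A\|\le\beta$. Let $w\in\{w_1,w_2\}$ be the direction selected by the test in line 2, and put*

$$\Gamma=g^2-\|V(z_w)\|^2+14\beta^2 .$$

*Then $\|A-V\|\le0.011g$ and $\|w\|^2\ge0.79g^2$. Moreover,*

$$D(w)\le\Gamma,\qquad\|W(w)-w\|^2\le6\gamma\Gamma+13\beta^2 .$$

*Proof.* Put $a=\|A-V\|$. Then $a\le s\|w_1\|\le0.011g$, so $0.889g\le\|w_i\|\le2g$. Write

$$D_i=D(w_i),\qquad e_i=\|W(w_i)-w_i\|,\qquad\Delta_i=g^2-\|W(w_i)\|^2 .$$

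Expanding the squares gives

$$\Delta_i=2D_i-e_i^2+\|V-w_i\|^2 . \tag{17}$$

By (7), $\|W(w_i)-A(w_i)\|\le\sqrt{\gamma D_i}+\beta$. Hence $e_1\le\sqrt{\gamma D_1}+a+2\beta$, and

$$e_1^2\le3\gamma D_1+3a^2+12\beta^2 .$$

Together with (17), this gives $1.9D_1\le\Delta_1+3a^2+12\beta^2$. Therefore

$$D_1\le\max\{\Delta_1,\ a^2/\gamma\}+7\beta^2 . \tag{18}$$

*Case 1: $\Delta_1\ge a^2/\gamma$, so $w=w_1$.* By (18), $D_1\le\Delta_1+7\beta^2\le\Gamma$. The bound on $e_1^2$ then gives $e_1^2\le6\gamma\Delta_1+13\beta^2$.

*Case 2: $\Delta_1<a^2/\gamma$, so $w=w_2$.* By (18), $\sqrt{\gamma D_1}\le a+\beta$. Since $s\le\gamma$, inequality (8) yields

$$\|A(w_2)-A(w_1)\|\le\gamma\big(2a+3\beta+\sqrt{\gamma D_2}\big).$$

Adding the bounds on $\|W(w_2)-A(w_2)\|$ and $\|A(w_1)-w_2\|$, we get $e_2\le1.01\sqrt{\gamma D_2}+2\gamma a+2.03\beta$. Thus

$$e_2^2\le3.1\gamma D_2+0.12\gamma a^2+13\beta^2 .$$

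Also $\|V-w_2\|^2\ge a^2/2-\beta^2$. So (17) gives $\Gamma\ge1.9D_2+0.4a^2$. It follows that $D_2\le\Gamma$ and $e_2^2\le2\gamma\Gamma+13\beta^2$. ∎

### B.3 Proofs of Theorems 4.1 and 4.3

Suppose $g\le g_0$, $d(z,z_0)\le2g_0/\mu$ and $\eta\le\bar\eta$. Then $B(z,4\eta g)\subset B(z_0,3g_0/\mu)$. Lemma B.1 applies with

$$\theta=\frac1{3\kappa},\qquad\gamma=\frac1{100},\qquad\beta=\frac{g\sqrt{\mu\eta}}6,$$

because $2\theta s=2\mu\eta/3\le\sqrt{\mu\eta}/6$. By (6), $D(w)\ge0.79\mu\eta g^2\ge28\beta^2$. Therefore

$$g^2-\|V(z^+)\|^2\ \ge\ \tfrac12D(w)\ \ge\ \tfrac13\mu\eta g^2 . \tag{19}$$

A minimizing geodesic from $z_0$ to $z^+$ lies in $B(z_0,3g_0/\mu)$. So (16) gives $d(z^+,z_0)\le2g_0/\mu$. Induction proves Theorem 4.1(i).

**The adaptive version.** The numerator in (5) equals $I_0$. By (14), every accepted step satisfies

$$g_t^2-g_{t+1}^2\ge\tfrac14\mu\eta_t\|w\|^2\ge\tfrac1{16}\mu\eta_tg_t^2 .$$

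This uses only the global conditions (a) and (b). By (16), all accepted iterates lie in $B(z_0,2g_0/\mu)$.

Every trial with $\eta\le\bar\eta$ is accepted, by Lemma B.1, (19) and $I_0\le\eta D(w)$. Hence $\eta_t\ge\min\{2\eta_{t-1},\bar\eta/2\}$. After $O(1+|\log(\eta_{-1}/\bar\eta)|)$ iterations, all step sizes are at least $\bar\eta/2$. From then on, each iteration multiplies $g_t^2$ by at most $1-\mu\bar\eta/32$.

The first $T$ iterations use $2T+\log_2(\eta_{-1}/\eta_{T-1})$ trials, and each trial costs $O(1)$ evaluations. This proves Theorem 4.1(ii).

**Retractions.** The choice of $\eta_t$ ensures $2c_R\eta_tg_t^2\le\beta$. Assumption 4.2 then gives $\|w_1-V\|\le\beta$. Hence $\|A\|\le1.011g_t$, and so $\|w_2-A\|\le\beta$ as well. Thus (19) and the induction above remain valid.

A step with $\eta_t<\bar\eta$ lowers $g_t^2$ by at least $\mu^2/(432c_R^2)$. There are at most $432c_R^2g_0^2/\mu^2$ such steps. Every other step multiplies $g_t^2$ by at most $1-\mu\bar\eta/3$. This proves Theorem 4.3. ∎

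### B.4 Proof of Theorem 4.2

Put $d_t=d(z_t,z^*)$, $\epsilon=LR/\sqrt T$ and $N_t=g_t^2+\epsilon^2$. We show by induction that $d_t^2\le1.5R^2$.

Under this bound, $g_t\le2Ld_t$ gives $B(z_t,4\eta g_t)\subset B(z^*,2R)$. So Lemma B.1 applies with $\theta=1/T$ and $\beta=2sg_t/T$. Let $w_t$ be the selected direction, and put $e_t=\|W(w_t)-w_t\|$.

The vector $\mathrm{Log}_{z_{t+1}}z_t$ is the transport of $\eta w_t$. Inequality (3) with vertex $z_{t+1}$, together with monotonicity, gives

$$d_{t+1}^2\le d_t^2-\eta^2\|w_t\|^2+2\eta e_td_{t+1}.$$

Put $\omega_t=4e_t^2/N_t$. Then $2\eta e_td_{t+1}\le\eta^2N_t/4+\omega_td_{t+1}^2$, so

$$(1-\omega_t)\,d_{t+1}^2\le d_t^2-\tfrac12\eta^2g_t^2+\tfrac14\eta^2\epsilon^2 . \tag{20}$$

By Lemma B.1 and $1-x\le\log(1/x)$,

$$\omega_t\le24\gamma\log(N_t/N_{t+1})+224s^2/T^2 .$$

We have $N_0\le(4T+1)\epsilon^2$, $N_t\ge\epsilon^2$, and $\log(4T+1)\le2.4\log T$. Hence every partial sum of the $\omega_t$ is at most $0.3$, and $\pi_t:=\prod_{i<t}(1-\omega_i)\ge0.7$.

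Multiply (20) by $\pi_t$ and sum over $t<k$, where $k\le T$:

$$0.7\Big(d_k^2+\tfrac12\eta^2\sum_{t<k}g_t^2\Big)\le R^2+\tfrac14s^2R^2\le1.001R^2 .$$

This closes the induction and shows that $\sum_{t<T}g_t^2\le3R^2/\eta^2$.

Finally, $\Gamma\ge D(w_t)\ge0$ in Lemma B.1 gives $g_{t+1}^2\le(1+56s^2/T^2)g_t^2$. So $g_T^2\le1.01g_t^2$ for every $t<T$. Therefore $g_T^2\le4R^2/(\eta^2T)$, which is the claimed bound. ∎
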